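\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{babel,amsmath,amsthm,amssymb,bm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\begin{document}
\def\R{\mathbb R}\def\E{\mathbb E}\def\T{\mathsf T}
\def\a{\mathbf a}\def\b{\mathbf b}\def\h{\mathbf h}\def\p{\mathbf p}\def\q{\mathbf q}
\def\v{\mathbf v}\def\w{\mathbf w}\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}
\def\A{\mathbf A}\def\B{\mathbf B}\def\D{\mathbf D}\def\I{\mathbf I}
\def\U{\mathbf U}\def\V{\mathbf V}\def\X{\mathbf X}\def\Y{\mathbf Y}
\def\cW{\mathcal W}\def\cZ{\mathcal Z}\def\cM{\mathcal M}\def\cS{\mathcal S}\def\cH{\mathcal H}
\def\ess{\operatorname{ess}}\def\Hess{\operatorname{Hess}}

\title{Stable Stationary Points of\\ Higher Order Reduced Rank Regression}
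\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Higher Order Reduced Rank Regression (HORRR) fits $k$ homogeneous polynomials of degree $d$ in $m$ features, subject to a multilinear rank constraint $r$. Greenberg and Avron proved that for $d=1$ the global minimum is the only stable stationary point, and left the higher order case open. We prove this statement for every $d$, $r$ and $k$, for semi-symmetric coefficients, Gaussian features and noisy responses from a generic model of rank $r$. Up to logarithms, order $m^{d-1/2}$ samples suffice ($m^{5/3}$ for $d=2$). This is too few for unconstrained regression or for a restricted isometry property. With an incoherence penalty, order $m$ samples suffice, again up to logarithms. When the moments of the design are exactly Gaussian, we show that all local minima on the whole Tucker manifold are global once $r$ reaches the number of essential variables of the least squares fit. This threshold is sharp for $r\ge2$. For arbitrary data, the statement fails for every $d\ge2$ and every $r$.
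\end{abstract}

\section{Introduction}

When several responses are predicted from the same features, it often pays to let them share a few linear combinations of those features. \emph{Reduced Rank Regression} (RRR) does this for linear models by bounding the rank of the coefficient matrix \cite{Ize}. \emph{Higher Order Reduced Rank Regression} (HORRR), due to Greenberg and Avron \cite{GA}, does it for homogeneous polynomials of degree $d$. The coefficients form a tensor whose feature modes are constrained to have rank $r$, and the least squares cost is minimized by Riemannian optimization.

The problem is not convex, so one would like to know that a local method has only one place to stop. For $d=1$, Greenberg and Avron show that the RRR solution is the only strict local minimum \cite[Section 5.1]{GA}. For $d\ge2$ they show that Riemannian gradient descent preserves semi-symmetry. For $d=2$, $r=1$ and no ridge term, they identify the semi-symmetric stationary points with eigenpairs of a tensor pencil \cite[Section 5.2]{GA}. They leave open which stationary points are stable when $d\ge2$.

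In this paper we answer this question for all $d$, $r$ and $k$, under assumptions on the data. Our main result (Theorem~\ref{thm:main}) concerns $n$ Gaussian samples in $\R^m$ and noisy responses from a generic semi-symmetric model. It states that the HORRR cost has exactly one second order stationary point among the semi-symmetric tensors, and that this point is the global minimum there. It needs $n\gtrsim m^{\gamma}\log^dn$, where $\gamma=5/3$ for $d=2$ and $\gamma=d-1/2$ for $d\ge3$. Adding an explicit penalty lowers this to $n\gtrsim m\log^{d+1}n$ (Theorem~\ref{thm:linear}). Up to the logarithm, that is the order of the number of parameters.

Two further results mark the limits of such statements. If the moments of the design are exactly Gaussian and there is no ridge term, neither symmetry nor genericity is needed. All local minima are then global, provided the least squares fit depends on at most $r$ linear combinations of the features (Theorem~\ref{thm:exact}). With $r+1$ combinations, or with an arbitrary design, spurious local minima occur even for noiseless data (Proposition~\ref{prop:spurious}). So the theorem for $d=1$ cannot be extended without assumptions.

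The main difficulty is that for $n\ll m^d$ the cost is far from its expectation, since a model aligned with a single sample pays a very large price on that sample. We show that this excess enters a certain partial trace of the Hessian with a negative sign. It is therefore small at every second order stationary point.

\subsection{Related Work}

\paragraph{Landscapes of Low-Rank Problems.}
The absence of spurious local minima for $d=1$ goes back to Baldi and Hornik \cite{BH}. Frandsen and Ge \cite{FG} proved it for a regularized exact Tucker decomposition. Furman et al.\ \cite{FWBH} proved it for minimum-norm local minima of tree tensor networks. Both works use the Frobenius norm. In HORRR the same vector enters every mode, which gives a different inner product, and the sample is finite.

For $d=2$ and $k=1$, HORRR is close to phase retrieval and to matrix sensing with rank one measurements. There, benign landscapes are known for various factored formulations with nearly linear sample size \cite{SQW,McR1,McR2}, and we do not improve on those sample sizes. McRae \cite{McR2} assumes an upper isometry bound only on the tangent space at the true matrix. Our estimate (E2) below is a higher order analogue of that assumption. Incoherence penalties are standard in matrix completion \cite{GLM}.

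\paragraph{Gaussian Multi-Index Models.}
Bietti, Bruna and Pillaud-Vivien \cite{BBP} showed that the population cost has no bad local minima when the link function ranges over all of $L^2$. The best link is then a conditional expectation. Homogeneous polynomials are not closed under conditional expectation, so their result does not apply to HORRR. We do use their Hermite expansion along principal vectors in Lemma~\ref{lem:rigid}. Arjevani et al.\ \cite{ABKPT} classified the population stationary points for symmetric quadratic models with one response. Chen and Meka \cite{CM} learn polynomials of few relevant dimensions from nearly linearly many samples. They use a warm start followed by local refinement, rather than a global landscape property.

\paragraph{Traces of Hessians.}
Harmonicity was used to exclude local minima by Panigrahy et al.\ \cite{PRSZ}. Zimmermann et al.\ \cite[Proposition 8]{ZBGL} confine local minima of certain shallow networks to the span of the teacher directions, by comparing curvatures with a normal derivative. Lemma~\ref{lem:pde} is an identity of the same kind, and we do not claim the confinement principle as new.

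\section{Preliminaries}

\subsection{Notations and Basic Definitions}

Let $\cW\in\R^{k\times m\times\cdots\times m}$ have order $d+1$. Modes $2,\dots,d+1$ are its \emph{feature modes}. Contracting them with $\x\in\R^m$ gives $\cW\x\in\R^k$, and $\cW\X$ is defined column by column. The map $\x\mapsto\cW\x$ is a \emph{form} (a homogeneous polynomial map) of degree $d$. Every form $g$ comes from exactly one \emph{semi-symmetric} tensor, that is, one symmetric in the feature modes. We write $\|g\|_F$ for the Frobenius norm of that tensor.

For a subspace $E\subseteq\R^m$, let $\cH_j(E)$ be the space of $\R^k$-valued forms of degree $j$ that depend only on the orthogonal projection of $\x$ on $E$. The \emph{essential space} $\ess(g)=\{\v:\partial_\v g=0\}^\perp$ is the smallest $E$ with $g\in\cH_d(E)$. We put $\ell_\a(\x)=\a^\T\x$, and $|\cdot|$ is the Euclidean norm. Expectations of forms are over $\x\sim N(0,\I)$, and
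\[
\langle p,q\rangle=\E[p(\x)\cdot q(\x)],\qquad\|p\|^2=\langle p,p\rangle .
\]
On $\cH_d(E)$ the norms $\|\cdot\|$ and $\|\cdot\|_F$ are equivalent, with constants depending only on $d$ and $\dim E$. Gaussian integration by parts reads $\E[\ell_\a q]=\E[\partial_\a q]$. Together with Euler's identity it gives, for a scalar form $q$ of degree $j$ depending only on $E$,
\begin{equation}\label{eq:trace}
\sum_\a\E[\ell_\a^2q]=(\dim E+j)\,\E[q],
\end{equation}
where $\a$ runs over an orthonormal basis of $E$.

\subsection{Manifolds of Fixed Rank Tensors}

Let $\cM=\cM_{[k,r,d]}$ be the manifold of tensors whose unfolding along each feature mode has rank $r$. The column spaces of these unfoldings are the \emph{factor spaces}. If the first unfolding is also required to have rank $k$, as in \cite[Section 3]{GA}, one gets an open subset of $\cM$. A local minimum on that subset is a local minimum on $\cM$. We identify the semi-symmetric tensors in $\cM$ with
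\[
\cS=\{g\in\cH_d(\R^m):\dim\ess(g)=r\}.
\]
For invertible $\A$, let $\cW\circ\A$ be $\cW$ multiplied by $\A^\T$ in every feature mode, so that $(\cW\circ\A)\x=\cW(\A\x)$. This operation preserves $\cM$ and $\cS$.

A point is \emph{second order stationary on $\cS$} if along every smooth curve in $\cS$ through it the cost has zero first derivative and nonnegative second derivative. Every local minimum on $\cS$ has this property, and so does every semi-symmetric local minimum on $\cM$.

\subsection{A Gaussian Identity}

Split $\x=(\z,\w)\in\R^s\times\R^{m-s}$. For $\B\in\R^{(m-s)\times s}$ and $t\in\R$ put $\A_{\B,t}(\z,\w)=(\z,\B\z+t\w)$.

\begin{lem}\label{lem:pde}
Let $P$ be a scalar form of degree $2d$, and let $\Psi(\B,t)=\E[P\circ\A_{\B,t}]$. Then $\partial_t\Psi(0,1)=\E[\Delta_\w P]$, and
\begin{equation}\label{eq:pde}
t\,(\Delta_\B+\partial_t^2)\Psi=(s+2d-1)\,\partial_t\Psi .
\end{equation}
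\end{lem}

\begin{proof}
Let $R=(\Delta_\w P)\circ\A_{\B,t}$, a form of degree $2d-2$ in $(\z,\w)$. Integration by parts gives $\partial_t\Psi=t\,\E[R]$. Since $t\,\partial_tR=\w\cdot\nabla_\w R$, we get $\partial_t^2\Psi=\E[R]+\E[\w\cdot\nabla_\w R]$. Also $\Delta_\B\Psi=\E[|\z|^2R]=s\,\E[R]+\E[\z\cdot\nabla_\z R]$. By Euler's identity the sum of the last two expressions is $(s+2d-1)\E[R]$.
\end{proof}

\section{Stability in HORRR: Problem Statement}

Given $\X\in\R^{m\times n}$, $\Y\in\R^{k\times n}$ and $\lambda\ge0$, HORRR minimizes
\[
F_\lambda(\cW)=\tfrac12\left(\|\cW\X-\Y\|_F^2+\lambda\|\cW\|_F^2\right)
\]
over $\cM$. We ask whether a stable stationary point must be a global minimum, and consider two kinds of data.

\paragraph{Elliptical Designs.}
Call $\X$ \emph{elliptical} if the moments of order $2d$ of its columns equal those of $N(0,\bm\Sigma)$ for some $\bm\Sigma\succ0$. For $d=1$ this says that $\X$ has full row rank. By Carath\'eodory's theorem such designs exist for all $m$ and $d$. A change of variables $\cW\mapsto\cW\circ\bm\Sigma^{1/2}$ lets us assume $\bm\Sigma=\I$. For arbitrary $\Y$ there is a unique unconstrained least squares form $f$. If $g$ is the form of $\cW$, then
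\[
F_0(\cW)=\tfrac n2\|g-f\|^2+\text{const}.
\]
We put $U_\star=\ess(f)$ and $s=\dim U_\star$, and rotate so that $\z$ is the coordinate on $U_\star$.

\paragraph{Sampled Designs.}
Here $d\ge2$, the samples $\x_i=(\z_i,\w_i)\sim N(0,\I_m)$ and the noise vectors $\bm\xi_i\sim N(0,\sigma^2\I_k)$ are independent, and
\[
\y_i=f(\x_i)+\bm\xi_i,\qquad f(\z,\w)=G_\star(\z),\qquad G_\star\in\cH_d(\R^r).
\]
Again $U_\star$ is the $\z$-subspace. By rotation invariance its position plays no role. We assume $\sigma\le1$ and $\lambda\le\sqrt{mn}$. Constants $C$, and those implied by $O(\cdot)$, depend only on $d$, $k$, $r$ and $G_\star$. We exclude the following models.

\begin{defn}
$G_\star$ is \emph{degenerate} if there is a nonzero subspace $Z\subseteq\R^r$ such that, for $\bm\zeta$ standard Gaussian on $Z$, all $\z\perp Z$ and all $\a\in Z$,
\[
\E\,G_\star(\z+\bm\zeta)=G_\star(\z),\qquad\E\,\partial_\a G_\star(\z+\bm\zeta)=0 .
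\]
\end{defn}

A nondegenerate $G_\star$ depends on all $r$ variables, so $f\in\cS$. For $r=1$ every nonzero $G_\star$ is nondegenerate.

\begin{lem}
For $d\ge2$ the degenerate forms have measure zero in $\cH_d(\R^r)$.
\end{lem}

\begin{proof}
Fix $Z$ of dimension $j$, and write $G_\star=\sum_lG_l$ with $G_l$ of degree $l$ in the $Z$-variables. The terms have different degrees in $\z$, so the conditions hold for each $l$ separately. For $l=1$ they say $G_1=0$, which is at least $j(r-j)$ linear conditions. For $l=d$ they impose at least one more, because $\ell_\a^d$ violates them for $0\ne\a\in Z$. The subspaces $Z$ form a manifold of dimension $j(r-j)$. So the degenerate forms lie in finitely many smooth images of manifolds of dimension less than $\dim\cH_d(\R^r)$.
\end{proof}

\section{Stationary Points}

\subsection{Elliptical Designs}

We begin with the case in which the whole of $\cM$ can be treated.

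\begin{thm}\label{thm:exact}
Let $\X$ be elliptical, let $\Y$ be arbitrary, and suppose that $r\ge s$.
\begin{enumerate}
\item[(a)] Every local minimum of $F_0$ on $\cM$ has form $f$, and so is a global minimum.
\item[(b)] At every semi-symmetric stationary point $\cW\in\cM$ whose form is not $f$, there is a semi-symmetric tangent vector $\cZ$ with
\[
\langle\cZ,\Hess F_0(\cW)[\cZ]\rangle_F\le-\frac{r+2d-2}{s}\,\|\cZ\X\|_F^2<0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $g$ be the form of the point $\cW$ in question, and put $e=g-f$.

(a) Since $f\circ\A_{\B,t}=f$, the polynomial $\Psi(\B,t)=\frac12\|e\circ\A_{\B,t}\|^2$ has a local minimum at $(0,1)$. Suppose it is not constant, and let $\psi$ be the lowest nonconstant homogeneous part of its expansion there. Then $\psi\ge0$. The terms of degree $\deg\psi-2$ in Eq.~\eqref{eq:pde} show that $\psi$ is harmonic. So $\psi$ has mean zero on spheres, and $\psi=0$, a contradiction. Thus $\|e(\z,t\w)\|$ does not depend on $t$, which forces $e$ and $g$ to be independent of $\w$.

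It follows that for $(\B,t)$ near $(0,1)$ the tensor $\cW\circ\A_{\B,t}$ has form $g$ and is also a local minimum. Let $U_1,\dots,U_d$ be the factor spaces of $\cW$. Stationarity with respect to the Tucker core gives
\[
\E\Big[e\prod_{j=1}^d\ell_{\A_{\B,t}^\T\a_j}\Big]=0\qquad(\a_j\in U_j).
\]
This is polynomial in $(\B,t)$, so it also holds for $t=0$ and every $\B$. The matrices $\A_{\B,0}^\T$ are exactly the projections onto $U_\star$. As $\dim U_j\ge s$, a generic projection maps every $U_j$ onto $U_\star$. Hence $e\perp\cH_d(U_\star)$. But $e\in\cH_d(U_\star)$, so $e=0$.

(b) Let $U=\ess(g)$. Stationarity gives $e\perp\cH_d(U)$. If $U\subseteq U_\star$ then $U=U_\star$ and $e=0$. So there is $\v\perp U_\star$ with $\partial_\v g\ne0$. Put
\[
q=\tfrac12\partial_\v^2|e|^2=|\partial_\v g|^2+e\cdot\partial_\v^2g .
\]
Along the curve $g(\x+\theta\ell_\a(\x)\v)$, the first two derivatives of $F_0$ at $\theta=0$ are $\frac n2\E[\ell_\a\partial_\v|e|^2]$ and $n\E[\ell_\a^2q]$. Taking $\a=\v$ in the first gives $\E[q]=0$. By Eq.~\eqref{eq:trace}, the numbers $\E[\ell_\a^2q]$ sum to zero over an orthonormal basis of $U+U_\star$.

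Choose this basis to extend a basis of $U$. For $\a\in U$ we have $\ell_\a^2\partial_\v^2g\in\cH_d(U)$, so $\E[\ell_\a^2q]=\|\ell_\a\partial_\v g\|^2$. These terms sum to $(r+2d-2)\|\partial_\v g\|^2$. At most $s$ basis vectors remain, so one of them satisfies $\E[\ell_\a^2q]\le-\frac{r+2d-2}s\|\partial_\v g\|^2$. Let $\cZ$ be the velocity of its curve. Since $\a\perp U$, we have $\|\cZ\X\|_F^2=n\|\ell_\a\partial_\v g\|^2=n\|\partial_\v g\|^2$.
\end{proof}

\subsection{Spurious Local Minima}

Neither hypothesis of Theorem~\ref{thm:exact} can be dropped, even when the data are fitted exactly by a point of $\cM$.

\begin{prop}\label{prop:spurious}
Let $d\ge2$, $r\ge1$ and $m=r+1$. There are $k$, $\X$ and a tensor $\cW_\star$ of multilinear rank $(k,r,\dots,r)$ such that, for $\Y=\cW_\star\X$, the cost $F_0$ has a local minimum on $\cM$ of the same multilinear rank with positive value. If $r\ge2$, then $\X$ can be any elliptical design. If $r=1$, then $\cW_\star$ can be semi-symmetric.
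\end{prop}

\begin{proof}
Let $r\ge2$. For pairwise non-parallel unit vectors $\q=(\q_1,\dots,\q_d)$, let $I(\q)$ be the space of scalar forms of degree $d$ that vanish at all of them. It has codimension $d$, and so depends continuously on $\q$. Conca and Herzog \cite[Section 3]{CH} proved that ideals generated by linear forms satisfy $I_1\cdots I_d=\bigcap_{\emptyset\ne A\subseteq\{1,\dots,d\}}(\sum_{j\in A}I_j)^{|A|}$. For the ideals of the $\q_j$, each sum with $|A|\ge2$ contains all linear forms. Hence $I(\q)$ is spanned by the products $\prod_j\ell_{\a_j}$ with $\a_j\perp\q_j$.

Take unit vectors $\p_0,\dots,\p_d$, any three of them linearly independent. Let the components of $f_0$ be a basis of the scalar forms of degree $d$ that vanish at all of them. The only zeros of $f_0$ are multiples of the $\p_j$. Indeed, any other vector lies outside the span of $\p_0,\p_1$ or outside that of $\p_0,\p_2$. So some product of $d$ linear forms is nonzero there and vanishes at every $\p_j$.

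Let $h$ be a product of $d-1$ linear forms that vanishes at $\p_1,\dots,\p_d$ but not at $\p_0$. We may take the first $r$ components of $f_0$ to be $\ell_\a h$, with $\a$ in a basis of $\p_0^\perp$. These have additional common zeros, so $k>r$. Let $f_\epsilon$ be $f_0$ with $\epsilon\ell_{\p_0}h$ added to its last component. For $\epsilon\ne0$, it vanishes at $\p_1,\dots,\p_d$ and has no zero at which $h\ne0$.

Let $\psi_\epsilon(\q)$ be the squared distance from $f_\epsilon$ to $I(\q)^k$. On a small compact neighborhood of $\q^0=(\p_0,\p_2,\dots,\p_d)$, the function $\psi_0$ vanishes only at $\q^0$, while $\psi_\epsilon>0$ and $\psi_\epsilon\to\psi_0$ uniformly. So minimizers $\q^\epsilon$ of $\psi_\epsilon$ on this neighborhood tend to $\q^0$, and the projection $g_\epsilon$ of $f_\epsilon$ on $I(\q^\epsilon)^k$ tends to $f_0$.

Represent $g_\epsilon$ by a tensor $\cW$ with factor spaces inside the $(\q_j^\epsilon)^\perp$. Represent $f_\epsilon$ by $\cW_\star$ with factor spaces inside $\p_1^\perp,\dots,\p_d^\perp$. For small $\epsilon$ both forms have independent components and vanish on no plane, because this is true of $f_0$. So both tensors have multilinear rank $(k,r,\dots,r)$. Every point of $\cM$ near $\cW$ has factor spaces $\q_j^\perp$ with $\q$ near $\q^\epsilon$. Its cost is therefore at least $\frac n2\psi_\epsilon(\q^\epsilon)=F_0(\cW)>0$.

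Now let $r=1$. Take $k=1$ and $f=x_1^d$. Let $\X$ consist of $\mu(1,1)$, $\mu(1,-1)$ and $d+1$ fixed pairwise non-parallel vectors, which determine a binary form of degree $d$. The cost $c$ of $x_1^{d-2}x_2^2$ does not depend on $\mu$. Choose $\mu^{2d}>2c+2$. A product of linear forms with cost below $c+1$ cannot vanish at $(1,\pm1)$. So the number of its factors that take opposite signs at these two points is locally constant on $\{F_0<c+1\}$.

The norm of a rank one tensor is at most a constant times the norm of its form. Hence the points of $\cM$ with cost at most $c$ and exactly two such factors form a nonempty compact set. A minimizer over this set is a local minimum. Its cost is positive, since $f$ has no such factor.
\end{proof}

\subsection{Approximate Stationary Points}

We now turn to sampled designs. From here on $G_\star$ is nondegenerate. The first step is a robust version of Theorem~\ref{thm:exact}(b), which also covers limits at which the rank drops.

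Let $\dim U=r$ and $g\in\cH_d(U)$. Rotate the $\w$-coordinates so that $U+U_\star$ lies in the span of the first $\min(m,2r)$ coordinates, and restrict $\w$ and $\B$ to those coordinates. Define
\[
\Phi(p,\B,t)=\tfrac12\|(g+p)\circ\A_{\B,t}-f\|^2,\qquad p\in\cH_d(U).
\]
The number of variables of $\Phi$ is bounded independently of $m$. All derivatives in these variables are taken at $(0,0,1)$.

\begin{lem}\label{lem:rigid}
For all $R,\epsilon>0$ there is $\epsilon'>0$, independent of $m$, such that $\|g\|\le R$, $|\nabla\Phi|\le\epsilon'$ and $\nabla^2\Phi\succeq-\epsilon'\I$ imply $\|g-f\|\le\epsilon$.
\end{lem}

\begin{proof}
After the rotation, the pairs $(U,g)$ range over a compact set. So it suffices to show that $\nabla\Phi=0$ and $\nabla^2\Phi\succeq0$ force $e=g-f$ to vanish.

By Lemma~\ref{lem:pde} the $(\B,t)$-block of $\nabla^2\Phi$ has trace zero. So every second derivative that involves $\B$ vanishes. Let $q=\frac12\Delta_\w|e|^2=\sum_\v(|\partial_\v g|^2+e\cdot\partial_\v^2g)$, where $\v$ runs over the $\w$-coordinate vectors. The first derivatives give $e\perp\cH_d(U)$, $\E[q]=0$, and $\langle e,\ell_\a\partial_\v g\rangle=0$ for $\a\in U_\star$. The mixed derivative in the directions $p$ and $\B=\v\a^\T$ gives
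\begin{equation}\label{eq:mixed}
\langle p,\ell_\a\partial_\v g\rangle+\langle e,\ell_\a\partial_\v p\rangle=0\qquad(p\in\cH_d(U),\ \a\in U_\star).
\end{equation}

Let $\a\in U_\star$ and $\b\in U$. Summing the second derivatives along $\B=\v\a^\T$ over $\v$ gives $\E[\ell_\a^2q]=0$. Summing Eq.~\eqref{eq:mixed} with $p=\ell_\b\partial_\v g$ gives $\E[\ell_\a\ell_\b q]=0$. Using $e\perp\cH_d(U)$ we conclude that
\[
\E[\ell_{\a+\b}^2\,q]=\sum_\v\|\ell_\b\partial_\v g\|^2 .
\]
So this quadratic form is positive semidefinite on $U+U_\star$, and by Eq.~\eqref{eq:trace} its trace is zero. Hence $\partial_\v g=0$ for all $\v$, and $e\in\cH_d(U_\star)$.

Let $Z=U_\star\cap U^\perp$. We claim that if $h\in\cH_j(U_\star)$ is orthogonal to $\cH_j(U)$, then its Gaussian average over $Z$ vanishes. Take orthonormal bases $\a_i$ of $U_\star$ and $\b_i$ of $U$ with $\a_i^\T\b_l=c_i\delta_{il}$ and $c_i\ge0$. Then $Z$ is spanned by the $\a_i$ with $c_i=0$. Let $\hat h_\alpha$ be the coefficients of $h$ in the orthonormal Hermite polynomials of the $\ell_{\a_i}$. Replacing each $\a_i$ by $\b_i$ turns $h$ into some $\tilde h\in\cH_j(U)$, and
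\[
0=\langle h,\tilde h\rangle=\sum_\alpha|\hat h_\alpha|^2\prod_ic_i^{\alpha_i}.
\]
So $\hat h_\alpha=0$ whenever $\alpha$ involves no $Z$-variable, which is the claim.

The claim applies to $e$. If $Z=0$ it gives $e=0$. Otherwise $U\ne U_\star$, so some $\v$ is not orthogonal to $U$, and $\partial_\v$ maps $\cH_d(U)$ onto $\cH_{d-1}(U)$. Eq.~\eqref{eq:mixed} and integration by parts then give $\partial_\a e\perp\cH_{d-1}(U)$ for $\a\in Z$, so the claim applies to $\partial_\a e$ too. Since $g$ is constant along $Z$, we obtain $\E\,\partial_\a G_\star(\z+\bm\zeta)=0$ and $\E\,G_\star(\z+\bm\zeta)=g(\z)$. The last expression is homogeneous of degree $d$, so it equals the degree $d$ part of the left side, which is $G_\star(\z)$. Thus $G_\star$ is degenerate, a contradiction.
\end{proof}

The next lemma describes $\cS$ near $f$, uniformly in $m$.

\begin{lem}\label{lem:chart}
There is $\epsilon_0\in(0,1)$, independent of $m$, with the following property. Let $g,g'$ be within $\epsilon_0$ of $f$ and have essential spaces of dimension at most $r$. Put $\varrho=\|g'-g\|$. Then $g,g'\in\cS$, and $g=G(\U^\T\x)$, $g'=G'((\U+\D)^\T\x)$ with
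\[
\U^\T\U=\I_r,\qquad\U^\T\D=0,\qquad\|G'-G\|+\|\D\|_F=O(\varrho).
\]
The path $g_\theta=(G+\theta(G'-G))((\U+\theta\D)^\T\x)$ satisfies $\|\ddot g_\theta\|=O(\varrho^2)$ and $\|\dot g_\theta-(g'-g)\|=O(\varrho^2)$ on $[0,1]$.
\end{lem}

\begin{proof}
Let $\mathbf W,\mathbf W'$ be the second unfoldings of the two semi-symmetric tensors. For small $\epsilon_0$ their $r$th singular values are at least half of that for $f$, so $g,g'\in\cS$. Let $\U$ be an orthonormal basis of $\ess(g)$. Since $(\I-\U\U^\T)\mathbf W'=(\I-\U\U^\T)(\mathbf W'-\mathbf W)$, the principal angles between the essential spaces are $O(\varrho)$. This gives $\D$. Finally $(G'-G)(\h)=(g'-g)(\U\h)$, and the bounds on the path follow by differentiation.
\end{proof}

\subsection{Sampled Designs}

Write $\hat\E$ for the sample average and $L=\log n$. For $g\in\cS$ and $e=g-f$,
\[
J(g):=\frac{F_\lambda(g)-F_\lambda(f)}n=\tfrac12Q(e,e)+\Lambda(e),
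\]
where
\[
Q(p,q)=\hat\E[p\cdot q]+\tfrac\lambda n\langle p,q\rangle_F,\qquad\Lambda(p)=-\hat\E[\bm\xi\cdot p]+\tfrac\lambda n\langle f,p\rangle_F .
\]
Put $\|p\|_Q^2=Q(p,p)$. Call $p$ \emph{admissible} if $p\in\cH_d(E)$ for some $E\supseteq U_\star$ of dimension at most $3r$. The following estimates are proved in Appendix~\ref{app:gauss}.

\begin{lem}\label{lem:est}
If $n\ge CmL$, then with probability at least $1-C/n$ we have $\|f\|_Q\le2\|f\|$, and every admissible $p$ satisfies:
\begin{enumerate}
\item[(E1)] $(1-C\sqrt{mL/n})\|p\|^2\le\|p\|_Q^2\le K\|p\|^2$, where $K=C(1+(mL)^d/n)$.
\item[(E2)] $\|p\|_Q^2\le(1+\delta)\|p\|^2$ if $p$ vanishes on $U_\star^\perp$, where $\delta=C(\sqrt{mL/n}+m^{d-1}L^d/n)$.
\item[(E3)] $|\Lambda(p)|\le\eta\|p\|_Q$, where $\eta=C(\sigma\sqrt{mL/n}+\lambda/n)$.
\end{enumerate}
\end{lem}

The constant $K$ is necessarily large when $n\ll m^d$. Indeed, for $\a=\x_1/|\x_1|$ we have $\hat\E[\ell_\a^{2d}]\ge|\x_1|^{2d}/n\approx m^d/n$. So there is no restricted isometry property in that range.

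\begin{lem}\label{lem:exist}
Assume the event of Lemma~\ref{lem:est}, with $n/(mL)$ large enough. Let $\Omega\ge0$ be a continuous function of $\ess(g)$ with $\Omega(f)=0$. Then $J+\Omega$ attains its minimum on $\cS$, at a point within $3\eta$ of $f$. Every stationary point $g$ satisfies $\|g\|+\|g\|_Q=O(1)$.
\end{lem}

\begin{proof}
We may assume $\|p\|^2\le2\|p\|_Q^2$ in (E1), and $3\eta\le\epsilon_0$. By (E3), $J(g)\le0$ implies $\|e\|_Q\le2\eta$, and so $\|e\|\le3\eta$. The set $\{\dim\ess(g)\le r,\ J(g)\le0\}$ is therefore compact. It contains $f$, and by Lemma~\ref{lem:chart} it lies in $\cS$. A minimizer of $J+\Omega$ over this set is a minimizer over $\cS$. At a stationary point, scaling $g$ gives $Q(e,g)+\Lambda(g)=0$. Hence $\|g\|_Q\le\|f\|_Q+\eta$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $d\ge2$, let $G_\star$ be nondegenerate, and let $\gamma=\max\{5/3,\,d-1/2\}$. If $n\ge Cm^\gamma\log^dn$, then with probability at least $1-C/n$ the cost $F_\lambda$ has exactly one second order stationary point $\hat g$ on $\cS$. It is the global minimum on $\cS$, and
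\[
\|\hat g-f\|\le C\Big(\sigma\sqrt{\frac{m\log n}n}+\frac\lambda n\Big).
\]
\end{thm}

\begin{proof}
We work on the event of Lemma~\ref{lem:est}. The quantity
\[
\kappa:=K(\delta+\eta)=O\Big(\sqrt{\frac{mL}n}+\frac{m^{d-1}L^d}n+\frac{(mL)^{d+1/2}}{n^{3/2}}+\frac{m^{2d-1}L^{2d}}{n^2}\Big)
\]
is as small as we wish if the constant in the theorem is large, because $\gamma\ge(2d+1)/3$ and $\gamma\ge d-1/2$. By Lemma~\ref{lem:exist} with $\Omega=0$, only uniqueness remains to be proved.

Put $\Gamma(p,q)=Q(p,q)-(1-\delta)\langle p,q\rangle$. This form is positive semidefinite on $\cH_d(E)$ for each $E\supseteq U_\star$ of dimension at most $3r$. There $\Gamma(p,p)\le K\|p\|^2$, and $\Gamma(p,p)\le2\delta\|p\|^2$ if $p$ vanishes on $U_\star^\perp$. Let $g$ be second order stationary, and put $U=\ess(g)$, $e=g-f$ and $\beta=\Gamma(e,e)$. The function
\[
\hat\Phi(p,\B,t)=J((g+p)\circ\A_{\B,t})
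\]
has zero gradient and positive semidefinite Hessian. We compare it with $\Phi$.

\emph{Step 1: the excess $\beta$ is small.} Write
\begin{equation}\label{eq:split}
e\circ\A_{\B,t}=t^de+h_{\B,t}.
\end{equation}
Since $e(0,t\w)=t^de(0,\w)$, the form $h_{\B,t}$ vanishes on $U_\star^\perp$. So do its first two derivatives in $(\B,t)$, and they have norm $O(1)$. Now
\[
\hat\Phi(0,\B,t)=\Phi(0,\B,t)+\tfrac12\beta t^{2d}+\rho(\B,t),
\]
where $\rho=-\delta\Phi+t^d\Gamma(e,h)+\frac12\Gamma(h,h)+\Lambda(t^de+h)$. By Cauchy--Schwarz for $\Gamma$, and by (E2) and (E3), the first two derivatives of $\rho$ are $O(\sqrt{\beta\delta}+\delta+\eta)$.

Apply the operator $\Delta_\B+\partial_t^2-(r+2d-1)\partial_t$ at $(0,1)$. On $\Phi$ it gives zero, by Lemma~\ref{lem:pde}. On $\frac12t^{2d}$ it gives $d(2d-1)-d(r+2d-1)=-dr$. Since $\partial_t\hat\Phi=0$, we get
\begin{equation}\label{eq:key}
0\le(\Delta_\B+\partial_t^2)\hat\Phi=-dr\beta+O(\sqrt{\beta\delta}+\delta+\eta).
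\end{equation}
Hence $\beta=O(\delta+\eta)$. Let $J_g'(p)=Q(e,p)+\Lambda(p)$ be the differential of $J$ at $g$. Suppose $p\in\cH_d(E)$, where $E\supseteq U+U_\star$ has dimension at most $3r$. Then
\begin{equation}\label{eq:diff}
|J_g'(p)-\langle e,p\rangle|\le\big(\delta\|e\|+\sqrt{K\beta}+\eta\sqrt K\big)\|p\|=O(\sqrt\kappa)\|p\| .
\end{equation}

\emph{Step 2: $g$ is close to $f$.} By Eq.~\eqref{eq:key}, the $(\B,t)$-block of $\nabla^2\hat\Phi$ has trace $O(\delta+\eta)$. Being positive semidefinite, the block is $O(\delta+\eta)$. So the gradient and Hessian of $\Phi$ in $(\B,t)$ are $O(\delta+\eta)$ as well. By Eq.~\eqref{eq:diff}, $\nabla_p\Phi=O(\sqrt\kappa)$.

The $p$-block of $\nabla^2\hat\Phi$ is at most $K$, so by positive semidefiniteness the mixed block is $O(\sqrt\kappa)$. Fix a unit direction in $(\B,t)$, and let $\partial p$ be the derivative of $p\circ\A_{\B,t}$ in that direction. The mixed derivatives of $\hat\Phi$ and $\Phi$ are
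\[
Q(p,\partial e)+J_g'(\partial p)\qquad\text{and}\qquad\langle p,\partial e\rangle+\langle e,\partial p\rangle .
\]
By Eq.~\eqref{eq:split}, $\Gamma(\partial e,\partial e)=O(\beta+\delta)$. Together with Eq.~\eqref{eq:diff}, this shows that the two differ by $O(\sqrt\kappa)\|p\|$. The $p$-block of $\nabla^2\Phi$ is the identity. Altogether $\nabla\Phi=O(\sqrt\kappa)$ and $\nabla^2\Phi\succeq-O(\sqrt\kappa)\I$. By Lemma~\ref{lem:rigid}, $\|e\|\le\epsilon$ for any prescribed constant $\epsilon\le\epsilon_0$, once $\kappa$ is small enough.

\emph{Step 3: uniqueness.} Let $g'\ne g$ be another second order stationary point, and take the path of Lemma~\ref{lem:chart}. Stationarity gives $J_g'(\dot g_0)=0$. By Eq.~\eqref{eq:diff},
\[
J(g')-J(g)=\tfrac12\|g'-g\|_Q^2+J_g'(g'-g-\dot g_0)\ge\big(\tfrac14-O(\epsilon+\sqrt\kappa)\big)\varrho^2>0
\]
for small $\epsilon$ and $\kappa$. Exchanging $g$ and $g'$ gives a contradiction.
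\end{proof}

\begin{rem}
The proof uses randomness only through Lemma~\ref{lem:est}. It applies to any data for which those estimates hold, with lower constant $1-\delta$ in (E1), and with $K(\delta+\eta)$ below a constant depending on $G_\star$.
\end{rem}

\subsection{Nearly Linear Sample Size}

The exponent $\gamma$ is due to subspaces that are aligned with individual samples. We now penalize such subspaces. Let $\tau=C_1L$, where $C_1$ is large and depends only on $d$, $k$ and $r$. For $g\in\cS$, and an orthonormal basis $\U$ of $\ess(g)$, put
\[
\Omega(g)=\sum_{i=1}^n\omega(|\U^\T\x_i|^2),\qquad\omega(\nu)=\frac{\exp(u)-1-u-u^2/2}{n^2},\quad u=\max(\nu-\tau,0).
\]
The function $\omega$ is convex and twice continuously differentiable, and it vanishes on $[0,\tau]$. It satisfies $\omega''\le2\omega'+n^{-2}$, and $\omega'(\nu)\ge\nu^d$ for $\nu\ge2\tau$.

For $G\in\cH_d(\R^r)$ and $\U\in\R^{m\times r}$, let $l_i(G,\U)=\frac12|G(\U^\T\x_i)-\y_i|^2$ and $\bar J(G,\U)=\frac12\|G(\U^\T\x)-f\|^2$. Let $\chi:\R^r\to[0,1]$ be $1$-Lipschitz, equal to $1$ for $|\h|^2\le4\tau$ and to $0$ for $|\h|^2\ge5\tau$. The next lemma is also proved in Appendix~\ref{app:gauss}.

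\begin{lem}\label{lem:est2}
If $n\ge CmL$, the following hold with probability at least $1-C/n$.
\begin{enumerate}
\item[(E4)] $|\z_i|^2\le\tau/4$ and $|\y_i|\le C\tau^{d/2}$ for all $i$.
\item[(E5)] For every orthonormal $\U$, at most $m/2$ indices satisfy $|\U^\T\x_i|^2>\tau$. None do if $m<6r$.
\item[(E6)] For $j=1,2$, uniformly over $\|G\|=O(1)$ and $\|\U\|_2\le2$, in operator norm,
\[
\Big\|\frac1n\sum_i\chi(\U^\T\x_i)\nabla^jl_i-\nabla^j\bar J\Big\|=O(\epsilon_n),\qquad\epsilon_n=\sqrt{\frac{mL}n}+\frac{mL^d}n .
\]
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:linear}
Let $d\ge2$ and let $G_\star$ be nondegenerate. If $n\ge Cm\log^{d+1}n$, then all the conclusions of Theorem~\ref{thm:main} hold for $F_\lambda+n\Omega$.
\end{thm}

\begin{proof}
The hypothesis makes $\tau\epsilon_n$ as small as we wish. The ridge term of $J$ has derivatives $O(\lambda/n)=O(\epsilon_n)$. By (E4), $\Omega(f)=0$, so Lemma~\ref{lem:exist} again leaves only uniqueness. Let $g=G(\U^\T\x)$ be second order stationary, with $\U$ orthonormal. Put $\h_i=\U^\T\x_i$, $\nu_i=|\h_i|^2$ and $S=\{i:\nu_i>\tau\}$.

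\emph{Step 1: the penalty is nearly inactive.} We claim that
\begin{equation}\label{eq:inc}
\sum_i\nu_i\,\omega'(\nu_i)=O(\epsilon_n),\qquad\max_i\nu_i\le2\tau .
\end{equation}
We may assume $S\ne\emptyset$. Split $\U=\U_1+\U_2$ along $U_\star$ and $U_\star^\perp$. By (E5) there is $\V$ with $\V^\T\V=\U_2^\T\U_2$ whose columns are orthogonal to $\ess(g)$, to $U_\star$ and to all $\x_i$ with $i\in S$. The matrices
\[
\U(\theta)=\U_1+\cos\theta\,\U_2+\sin\theta\,\V
\]
are orthonormal. The joint law of $(\U(\theta)^\T\x,\z)$ does not depend on $\theta$, so neither does $\bar J(G,\U(\theta))$.

For $i\in S$, at $\theta=0$, we have $\dot\h_i=0$ and $\ddot\h_i=\U_1^\T\x_i-\h_i$. Here $|\U_1^\T\x_i|\le|\z_i|\le|\h_i|/2$. So the second derivative of $\omega(\nu_i)$ is at most $-\nu_i\omega'(\nu_i)$, and that of $l_i$ is $O(\nu_i^d)$. Split each $l_i$ with the fixed weights $\chi(\h_i)$ and $1-\chi(\h_i)$, and apply (E6) to the first part. Second order stationarity gives
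\[
\sum_i\nu_i\,\omega'(\nu_i)\le O(\epsilon_n)+\frac Cn\sum_{\nu_i>4\tau}\nu_i^d .
\]
Since $\omega'(\nu)\ge\nu^d$ for $\nu\ge2\tau$, the last term is at most half of the left side. Both parts of Eq.~\eqref{eq:inc} follow.

\emph{Step 2: $g$ is close to $f$.} Along the family $(g+p)\circ\A_{\B,t}$, the matrix $\U$ is replaced by $\A_{\B,t}^\T\U$. The squared length of the projection of $\x_i$ on its column space is a quadratic form in $(\h_i,\z_i)$, whose coefficients have bounded derivatives at $(0,1)$. So the first two derivatives of $\Omega$ are
\[
O\Big(\tau^2\sum_i\big(\omega'(\nu_i)+\omega''(\nu_i)\big)\Big)=O(\tau\epsilon_n+\tau^2/n)=O(\tau\epsilon_n).
\]
All the weights $\chi(\h_i)$ equal $1$. By (E6), $\nabla\Phi=O(\tau\epsilon_n)$ and $\nabla^2\Phi\succeq-O(\tau\epsilon_n)\I$. Lemma~\ref{lem:rigid} gives $\|g-f\|\le\epsilon$ for any prescribed constant $\epsilon\le\epsilon_0$.

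\emph{Step 3: uniqueness.} Let $g'\ne g$ be another second order stationary point, and take the path of Lemma~\ref{lem:chart}. Put $\h_i'=(\U+\D)^\T\x_i$. By Eq.~\eqref{eq:inc} for $g'$, the number $\nu_i'=\h_i'^\T(\I+\D^\T\D)^{-1}\h_i'$ is at most $2\tau$. For small $\epsilon$ this gives $|\h_i'|^2\le4\tau$, so all the weights equal $1$ along the whole path. By (E6), for $\theta\in[0,1]$,
\[
\frac{d^2}{d\theta^2}J(g_\theta)\ge\|\dot g_\theta\|^2+\langle g_\theta-f,\ddot g_\theta\rangle-O(\epsilon_n)\varrho^2\ge\tfrac12\varrho^2 .
\]
At $\theta=0$ we have $\dot\nu_i=2\h_i\cdot(\h_i'-\h_i)$, and so
\[
\nu_i'\ge|\h_i'|^2-4\tau\|\D\|_F^2\ge\nu_i+\dot\nu_i-4\tau\|\D\|_F^2 .
\]
Convexity of $\omega$ and Eq.~\eqref{eq:inc} give $\Omega(g')\ge\Omega(g)+\dot\Omega-O(\epsilon_n)\varrho^2$. Since $\dot J+\dot\Omega=0$ at $\theta=0$, the cost $J+\Omega$ is strictly larger at $g'$ than at $g$. Exchanging $g$ and $g'$ gives a contradiction.
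\end{proof}

\section{Conclusions}

For $d=1$, the absence of spurious local minima in HORRR needs no model for the data. We showed that this is false for every $d\ge2$. For Gaussian features and a generic model, however, the global minimum is the only stable point of the semi-symmetric problem, for every degree, rank and number of responses. This holds with fewer samples than unconstrained regression needs, and with nearly linearly many once aligned subspaces are penalized. For elliptical designs the absence of spurious local minima extends to all of $\cM$, under a rank condition that is sharp for $r\ge2$.

Our sampled results have three limitations. They concern $\cS$ at the true rank, and say nothing about points of $\cM$ that are not semi-symmetric. Their constants come from a compactness argument, so the dependence on $G_\star$ is not explicit. Finally, we do not claim that $\gamma$ is optimal, and we do not know whether nearly linearly many samples suffice without the penalty.

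\begin{thebibliography}{99}
\bibitem{ABKPT} Y.~Arjevani, J.~Bruna, J.~Kileel, E.~Polak, and M.~Trager. Geometry and optimization of shallow polynomial networks. arXiv:2501.06074, 2025.
\bibitem{BH} P.~Baldi and K.~Hornik. Neural networks and principal component analysis: Learning from examples without local minima. \emph{Neural Networks}, 2(1):53--58, 1989.
\bibitem{BBP} A.~Bietti, J.~Bruna, and L.~Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793, 2023.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CM} S.~Chen and R.~Meka. Learning polynomials in few relevant dimensions. In \emph{Conference on Learning Theory}, pages 1161--1227, 2020.
\bibitem{CH} A.~Conca and J.~Herzog. Castelnuovo--Mumford regularity of products of ideals. \emph{Collectanea Mathematica}, 54(2):137--152, 2003.
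\bibitem{FG} A.~Frandsen and R.~Ge. Optimization landscape of Tucker decomposition. arXiv:2006.16297, 2020.
\bibitem{FWBH} Z.~Furman, S.~W\"aldchen, Y.~Bei, and L.~Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.
\bibitem{GLM} R.~Ge, J.~D. Lee, and T.~Ma. Matrix completion has no spurious local minimum. In \emph{Advances in Neural Information Processing Systems}, 2016.
\bibitem{GA} L.~Greenberg and H.~Avron. Higher order reduced rank regression. arXiv:2503.06528, 2025.
\bibitem{Ize} A.~J. Izenman. Reduced-rank regression for the multivariate linear model. \emph{Journal of Multivariate Analysis}, 5(2):248--264, 1975.
\bibitem{McR1} A.~D. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636, 2025.
\bibitem{McR2} A.~D. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.
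\bibitem{PRSZ} R.~Panigrahy, A.~Rahimi, S.~Sachdeva, and Q.~Zhang. Convergence results for neural networks via electrodynamics. In \emph{Innovations in Theoretical Computer Science}, 2018.
\bibitem{SQW} J.~Sun, Q.~Qu, and J.~Wright. A geometric analysis of phase retrieval. \emph{Foundations of Computational Mathematics}, 18:1131--1198, 2018.
\bibitem{ZBGL} J.~P. Zimmermann, A.~Balakin, M.~Grillo, and G.~Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
\end{thebibliography}

\appendix

\section{Uniform Estimates for Gaussian Samples}\label{app:gauss}

This appendix contains the proofs of Lemmas~\ref{lem:est} and~\ref{lem:est2}. Let $\iota$ be the indicator of the event
\[
|\x|^2\le C_2mL,\qquad|\z|^2\le C_2L,\qquad|\bm\xi|^2\le C_2\sigma^2L .
\]
We choose $C_2$, depending only on $k$ and $r$, so that $\Pr(\iota=0)\le n^{-4}$. With probability at least $1-n^{-3}$ every sample has $\iota=1$.

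\paragraph{A uniform bound.}
We use Bernstein's inequality in the form of \cite[Theorem 2.10]{BLM}. Suppose the $Z_i$ are independent, $\sum_i\E Z_i^2\le v$, and $\sum_i\E(Z_i)_+^j\le\frac{j!}2vc^{j-2}$ for all $j\ge3$. Then $\sum_i(Z_i-\E Z_i)$ exceeds $\sqrt{2vu}+cu$ with probability at most $\exp(-u)$.

Let $Z_\vartheta(\x,\bm\xi)$ be indexed by a subset of a ball of radius $O(1)$ in dimension $O(m)$. Suppose that $\iota Z_\vartheta$ is $n^{O(1)}$-Lipschitz in $\vartheta$, and that
\[
\iota|Z_\vartheta|\le\min(C\zeta_\vartheta^{2d},\,b\,\zeta_\vartheta^2),\qquad\text{where }\E\zeta_\vartheta^{2j}\le C^jj!\text{ for all }j\ge1 .
\]
Then $\E|\iota Z_\vartheta|^j\le Cb^{j-2}\E\zeta_\vartheta^{4d+2j-4}\le C^jj!\,b^{j-2}$ for $j\ge2$. A net whose mesh is a suitable power of $1/n$ has $\exp(O(mL))$ points. Apply the inequality to $\pm\iota Z_\vartheta$ on this net, with $u=CmL$. With probability at least $1-1/n$,
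\begin{equation}\label{eq:bern}
\sup_\vartheta\big|\hat\E[\iota Z_\vartheta]-\E[\iota Z_\vartheta]\big|\le C\Big(\sqrt{\frac{mL}n}+\frac{bmL}n\Big).
\end{equation}
If $Z_\vartheta\ge0$, then $(-\iota Z_\vartheta)_+=0$, so the bound on downward deviations holds without the second term. In the applications below, removing $\iota$ and $\chi$ changes expectations by $O(1/n)$, by Cauchy--Schwarz.

\begin{proof}[Proof of Lemma~\ref{lem:est}]
The ridge terms contribute $O(\lambda/n)$, which is within the stated bounds. The bound on $\|f\|_Q$ follows from Chebyshev's inequality.

An admissible $p$ of norm one has the form $G(\V^\T\x)$. Here $\|G\|=1$, and $\V$ has $\min(m,3r)$ orthonormal columns, the first $r$ of which give $\z$. Use Eq.~\eqref{eq:bern} with $\vartheta=(G,\V)$, $Z_\vartheta=|p|^2$ and $\zeta_\vartheta=|\V^\T\x|$. Since $|p|^2\le C\zeta_\vartheta^{2d}$, we may take $b=C(mL)^{d-1}$, which gives (E1). If $p$ vanishes on $U_\star^\perp$, every monomial of $G$ contains a coordinate of $\z$. Then $|p|^2\le C|\z|^2\zeta_\vartheta^{2d-2}$, and $b=CL(mL)^{d-2}$ gives (E2).

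Given $\X$, the variable $\hat\E[\bm\xi\cdot p]$ is centered Gaussian with variance $\sigma^2\hat\E|p|^2/n$. With probability at least $1-1/n$, its absolute value is at most $C\sigma\sqrt{mL/n}\,\|p\|_Q$ on the whole net. Passing to the nearest net point changes it by at most $\sigma/n$, and changes $\|p\|_Q$ by at most $1/n$. Since $\|p\|_Q\ge1/2$ by (E1), we obtain (E3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est2}]
For $C_1\ge6rC_2$, both (E4) and the case $m<6r$ of (E5) follow from $\iota=1$.

For fixed orthonormal $\U$ we have $\Pr(|\U^\T\x|^2>\tau/2)\le2^rn^{-C_1/8}$. So more than $m/2$ samples exceed $\tau/2$ with probability at most $(2^rn^{1-C_1/8})^{m/2}$. An $n^{-2}$-net of orthonormal matrices has at most $n^{3mr}$ points, and passing to the net changes $|\U^\T\x_i|$ by at most $1$. For large $C_1$ a union bound gives (E5).

For (E6), let $\vartheta$ consist of $(G,\U)$ and a unit direction $(P,\V)$. Let $Z_\vartheta$ be $\chi(\U^\T\x)$ times the $j$th derivative of $\frac12|G(\U^\T\x)-f(\x)-\bm\xi|^2$ in this direction. The expectation of that derivative is the corresponding derivative of $\bar J$. It is a polynomial in $(\U^\T\x,\z,\bm\xi,\V^\T\x)$ with bounded coefficients, of degree at most $2d$, and of degree at most $2$ in $\V^\T\x$. Where $\iota\chi\ne0$, the other three arguments are $O(\sqrt L)$. So Eq.~\eqref{eq:bern} applies with $\zeta_\vartheta=1+|\U^\T\x|+|\z|+|\bm\xi|+|\V^\T\x|$ and $b=CL^{d-1}$.
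\end{proof}

\end{document}
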